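\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skpr}[1]{\langle #1\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\osc}{\operatorname{osc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Mass-lumped controls in distributed elliptic optimal control:\\
wrong limits, sharp estimates, and a local correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In the tracking-type distributed control of the Poisson equation with $L_2$
regularization parameter $\varrho=h^4$, mass lumping is known to preserve the
accuracy of the finite element state. We ask whether the control of the lumped
scheme steers the \emph{exact} state equation to the target. We consider linear
elements on convex polytopes in up to three dimensions. Under uniform refinement
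of a coarse mesh, and for bounded targets of bounded variation, the exact states
converge to the target plus an explicit dipole layer potential. This potential
vanishes if and only if the target does not jump across any coarse face between
two simplices of different volume. For targets of smoothness $s\in[0,2]$, the
sharp worst-case error orders are $h^{s-1/2}$ for uniform refinement and
$h^{s-1}$ for quasi-uniform meshes, instead of $h^s$. Within the range
$\varrho\ge h^4$, the sharp threshold for quasi-optimality of the control for all
targets and all quasi-uniform meshes is $\varrho\simeq h^{8/3}$. Multiplying the
slope of the control in each element by $d+2$, where $d$ is the dimension,
restores quasi-optimality in this whole range.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $\Omega\subset\mathbb{R}^d$, $d=1,2,3$, be a bounded convex polytope. Given a
target $y_d\in L_2(\Omega)$ and a regularization parameter $\varrho>0$, we look
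for the control $u_\varrho\in L_2(\Omega)$ that minimizes
\begin{equation}
\label{eq:cost}
J(u):=\frac12\,\norm{Su-y_d}^2+\frac{\varrho}{2}\,\norm{u}^2,
\end{equation}
where the state $y=Su$ solves
\begin{equation}
\label{eq:state}
-\Delta y=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega .
\end{equation}
Norms and inner products without a subscript are those of $L_2(\Omega)$. By
convexity, $S$ is an isomorphism from $L_2(\Omega)$ onto
$Y:=H^2(\Omega)\cap H_0^1(\Omega)$; see \cite{Grisvard}.

Langer, L\"oscher, Steinbach, and Yang showed in \cite{LLSY23} that
$\varrho=h^4$ balances the regularization error with the error of linear finite
elements of size $h$. In \cite{LLSY24}, they introduced the mass-lumped scheme
\begin{equation}
\label{eq:scheme}
S_h\mathbf{y}_h:=(\varrho K_hD_h^{-1}K_h+M_h)\,\mathbf{y}_h=\mathbf{y}_{dh},
\qquad
\mathbf{u}_h=D_h^{-1}K_h\mathbf{y}_h .
\end{equation}
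Here $K_h$, $M_h$, and $D_h$ are the stiffness, mass, and lumped mass matrices,
and $\mathbf{y}_{dh}$ is the load vector of $y_d$. The vectors $\mathbf{y}_h$ and
$\mathbf{u}_h$ contain the nodal values of the finite element state $y_h$ and of
the \emph{lumped control} $u_h$. For $\varrho=h^4$ and targets of smoothness
$s\in[0,2]$, they proved that $\norm{y_h-y_d}=O(h^s)$. They also proved that a
nested preconditioned conjugate gradient (PCG) iteration reaches this accuracy in
linear complexity.

When the control $u_h$ is applied to the system \eqref{eq:state}, however, the
resulting state is $Su_h$ and not $y_h$. For fixed $\varrho$, the two have the
same limit; see R\"osch and Wachsmuth \cite{RW} for an analysis of lumped controls
in that regime. For $\varrho=h^4$ and rough targets, the controls become unbounded
and vary on the scale of the mesh, so that the accuracy of $Su_h$ is a separate
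question. The dependence of Galerkin error bounds on $\varrho$ is studied in
\cite{GKVW}. The recovery of controls from discrete states by means of an
additional variational problem is analyzed in \cite{GLS,LLSY25}. We are not aware
of any result on the exact state generated by the diagonal formula in
\eqref{eq:scheme} when $\varrho$ tends to zero with $h$.

The closest earlier work concerns the heat equation. Chatzipantelidis, Lazarov,
and Thom\'ee \cite{CLT12,CLT13} found that the nonsmooth data errors of the lumped
mass and finite volume element methods depend on the symmetry of the nodal
patches. They obtained the orders $h^2$, $h^{3/2}$, and $h$ on symmetric,
piecewise almost symmetric, and general meshes, respectively, together with
examples for the reduced orders. Our consistency estimates use their mechanism.
In their setting, an asymmetric mesh slows down convergence. In the control
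problem, it can change the limit.

In Section~\ref{sec:error}, we show that the sharp worst-case order of
$\norm{Su_h-y_d}$ for $\varrho=h^4$ is $h^{s-1}$ on quasi-uniform meshes, and
$h^{s-1/2}$ under uniform refinement. We also prove the sharp bound
$J(u_h)\le c\,(1+h^4\varrho^{-3/2})J(u_\varrho)$ for quasi-uniform meshes and
$\varrho\ge h^4$. Section~\ref{sec:jump} contains the main result. For uniform
refinement, $\varrho=h^4$, and bounded targets of bounded variation, we compute
the limit of $Su_h$. It differs from $y_d$ exactly when $y_d$ jumps across a
coarse face between two simplices of different volume. Thus the failure is caused
by the usual practice of fitting the mesh to the discontinuities. All these losses
disappear when the same vector $\mathbf{u}_h$ is expanded in the biorthogonal
basis known from mortar methods \cite{Wohlmuth}. In Section~\ref{sec:corrected},
we use standard duality arguments to extend this correction to inexact solutions
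and to graded meshes. Two explicit examples follow in Section~\ref{sec:examples}.

\section{Lumped Control and Error Analysis}
\label{sec:error}

In this and the next section, $\mathcal{T}_h$ is a conforming, shape-regular
simplicial mesh of $\Omega$ whose element diameters are all comparable to $h$.
Positive generic constants $c,c'$ may depend on $\Omega$ and on the constants in
the mesh assumptions, but not on $h$, $\varrho$, or $y_d$. Let
$V_h\subset H_0^1(\Omega)$ be spanned by the hat functions $\varphi_i$ of the
interior nodes $x_i$, $i=1,\dots,n_h$, and let $I_h$ denote nodal interpolation.
We write $v_i=v_h(x_i)$ and
\[
\omega_i:=\supp\varphi_i,\qquad m_i:=\int_\Omega\varphi_i\,dx,\qquad
\skpr{v_h,q_h}_h:=\sum_{i=1}^{n_h}m_iv_iq_i .
\]
Then $D_h=\operatorname{diag}(m_i)$. From \cite[Lemma~1 and Theorem~4]{LLSY24} we
recall that $\norm{v_h}^2\le\norm{v_h}_h^2\le(d+2)\norm{v_h}^2$, and that
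\begin{equation}
\label{eq:spectral}
(d+2)^{-1}D_h\le S_h\le\overline{c}\,D_h\qquad\text{for }\varrho=h^4,
\end{equation}
with $\overline c$ independent of $h$. Define $A_h:V_h\to V_h$ by
$\skpr{A_hv_h,q_h}_h=\skpr{\nabla v_h,\nabla q_h}$ for all $q_h\in V_h$. The
scheme \eqref{eq:scheme} then reads
\begin{equation}
\label{eq:variational}
u_h=A_hy_h,\qquad
\varrho\skpr{\nabla u_h,\nabla v_h}+\skpr{y_h,v_h}=\skpr{y_d,v_h}
\quad\forall v_h\in V_h .
\end{equation}
Equivalently, $y_h$ attains the minimum
\[
\eta_h^2:=\min_{v_h\in V_h}\Big(\norm{v_h-y_d}^2+\varrho\norm{A_hv_h}_h^2\Big)
\le\norm{y_d}^2 .
\]
We measure smoothness by $\norm{v}_s^2:=\sum_k\lambda_k^s\skpr{v,\psi_k}^2$, where
$(\lambda_k,\psi_k)$ are the orthonormal Dirichlet eigenpairs of $-\Delta$. The
corresponding space $\dot H^s$ is $H^s(\Omega)$ for $0\le s<1/2$, $H_0^1(\Omega)$
for $s=1$, and $Y$ for $s=2$.

Let $\Pi_h$ be the $L_2$ projection onto piecewise constants, and set
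\begin{equation}
\label{eq:star}
v_h^*:=\Pi_hv_h+(d+2)(v_h-\Pi_hv_h).
\end{equation}
This operation keeps the mean value on each element and multiplies the slope by
$d+2$. In particular, $\norm{v_h^*}\le(d+2)\norm{v_h}$. The functions
$\varphi_i^*$, which equal $(d+2)\varphi_i-1$ on $\omega_i$ and vanish elsewhere,
form the dual basis used in \cite{Wohlmuth}. On an element $\tau$, the product of
two different barycentric coordinates has the integral $|\tau|/((d+1)(d+2))$, and
the square of one has twice this integral. It follows that
\begin{equation}
\label{eq:biorth}
\skpr{\varphi_i^*,q}=m_i\,q(x_i)
\quad\text{for all continuous, piecewise linear }q .
\end{equation}
We first show that the \emph{corrected control} $u_h^*$ is quasi-optimal. It will
then serve as a reference for $u_h$.

\begin{lemma}
\label{lem:reference}
Let $\varrho\ge h^4$. Then
\begin{equation}
\label{eq:reference}
J(u_\varrho)\le J(u_h^*)\le c\,\eta_h^2\le c'J(u_\varrho).
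\end{equation}
Moreover, $2J(u_\varrho)\le\varrho^{s/2}\norm{y_d}_s^2$ for $y_d\in\dot H^s$,
$s\in[0,2]$, and $J(u_\varrho)\to0$ as $\varrho\to0$ for every
$y_d\in L_2(\Omega)$.
\end{lemma}

\begin{proof}
The first inequality holds by the definition of $u_\varrho$. By \eqref{eq:biorth},
we have $\skpr{u_h^*,v_h}=\skpr{u_h,v_h}_h=\skpr{\nabla y_h,\nabla v_h}$ for all
$v_h\in V_h$. Thus $y_h$ is the Ritz projection of $Su_h^*$. The Aubin--Nitsche
estimate gives
$\norm{Su_h^*-y_h}\le ch^2\norm{u_h^*}\le c\sqrt\varrho\,\norm{u_h}_h$, and the
second inequality follows.

For $y\in Y$, the interpolation estimate and an inverse inequality yield
\begin{equation}
\label{eq:interp}
|\skpr{\nabla I_hy,\nabla v_h}|
\le|\skpr{\nabla(I_hy-y),\nabla v_h}|+|\skpr{\Delta y,v_h}|
\le c\,\norm{\Delta y}\,\norm{v_h}.
\end{equation}
Hence $\norm{A_hI_hy}_h\le c\norm{\Delta y}$. Using $I_hSu_\varrho$ in the
definition of $\eta_h$, we obtain
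$\eta_h^2\le2\norm{Su_\varrho-y_d}^2+c\,(h^4+\varrho)\norm{u_\varrho}^2$, which is
the third inequality. The last two assertions follow from
\[
2J(u_\varrho)=\sum_k\frac{\varrho\lambda_k^2}{1+\varrho\lambda_k^2}\,
\skpr{y_d,\psi_k}^2 . \qedhere
\]
\end{proof}

To compare $u_h$ with $u_h^*$, we introduce the \emph{offsets}
\[
\delta_i:=\frac1{m_i}\int_\Omega(x-x_i)\,\varphi_i(x)\,dx\in\mathbb{R}^d,
\qquad\text{and the set}\quad
\Sigma_h:=\bigcup_{\delta_i\ne0}\omega_i .
\]
We have $|\delta_i|\le ch$, and $\delta_i=0$ if the mesh on $\omega_i$ is point
symmetric about $x_i$. For $v_h\in V_h$ and $z\in H^2(\Omega)$, let
\[
b_h(v_h,z):=\skpr{v_h-v_h^*,z},\qquad
b_h^0(v_h,z):=\sum_{i=1}^{n_h}v_i\,\delta_i\cdot\int_\Omega\varphi_i\nabla z\,dx .
\]
The next lemma is a variant of the quadrature error estimates in
\cite{CLT12,CLT13}.

\begin{lemma}
\label{lem:consistency}
For all $v_h\in V_h$ and $z\in H^2(\Omega)$,
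\begin{align}
|b_h(v_h,z)|&\le c\,h^2\,\norm{\nabla v_h}\,\norm{\nabla z}_{L_2(\supp v_h)},
\label{eq:b1}\\
|b_h(v_h,z)-b_h^0(v_h,z)|&\le c\,h^2\,\norm{v_h}\,|z|_{H^2(\supp v_h)},
\label{eq:b2}\\
|b_h^0(v_h,z)|&\le c\,h\,\norm{v_h}_{L_2(\Sigma_h)}\norm{\nabla z}_{L_2(\Sigma_h)}.
\label{eq:b3}
\end{align}
If $\varrho=h^4$, then
\begin{equation}
\label{eq:key}
|\skpr{Su_h-y_d,-\Delta z}-b_h^0(u_h,z)|\le c\,\eta_h\norm{\Delta z}
\quad\forall z\in Y .
\end{equation}
\end{lemma}

\begin{proof}
Since $b_h(v_h,z)=-(d+1)\skpr{v_h-\Pi_hv_h,z-\Pi_hz}$, the elementwise Poincar\'e
inequality gives \eqref{eq:b1}. If $z$ is affine on $\omega_i$, then
\eqref{eq:biorth} shows that
$b_h(\varphi_i,z)=m_i\delta_i\cdot\nabla z=b_h^0(\varphi_i,z)$. The
Bramble--Hilbert lemma therefore gives
\[
|b_h(\varphi_i,z)-b_h^0(\varphi_i,z)|\le c\,h^{2+d/2}|z|_{H^2(\omega_i)} .
\]
We also have $|b_h^0(\varphi_i,z)|\le c\,|\delta_i|h^{d/2}
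\norm{\nabla z}_{L_2(\omega_i)}$ and
$h^{d/2}|v_i|\le c\norm{v_h}_{L_2(\omega_i)}$. Summation over $i$ yields
\eqref{eq:b2} and \eqref{eq:b3}. Finally, for $z\in Y$,
\begin{equation}
\label{eq:split}
\skpr{Su_h-y_d,-\Delta z}=b_h(u_h,z)+\skpr{Su_h^*-y_d,-\Delta z}.
\end{equation}
Thus \eqref{eq:key} follows from \eqref{eq:reference}, \eqref{eq:b2}, and
$h^2\norm{u_h}\le\eta_h$.
\end{proof}

We will compute offsets and local solutions by a reduction to one dimension. Let
$t(x)$ be the signed distance to a hyperplane, with unit normal $\nu=\nabla t$.
Let $(t_j)_{j\in\mathbb{Z}}$ be a grid on $\mathbb{R}$ with hat functions
$\phi_j$. Let $\Lambda$ be a lattice in $\nu^\perp$ whose fundamental cell has the
measure $|\Lambda|$, with $|\Lambda|=1$ for $d=1$. We call a mesh of
$\mathbb{R}^d$ \emph{layered} if it is invariant under $\Lambda$, every element
has its vertices on two consecutive planes $t=t_j$, $t=t_{j+1}$, and the nodes on
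each of these planes form a single orbit of $\Lambda$.

\begin{lemma}
\label{lem:layered}
Let $x_i$ be a node of a layered mesh with $t(x_i)=t_j$. Then, for every locally
integrable function $f$ on $\mathbb{R}$,
\[
\int f(t(x))\,\varphi_i\,dx=|\Lambda|\int f\phi_j\,dt,\qquad
\int f(t(x))\,\partial_\nu\varphi_i\,dx=|\Lambda|\int f\phi_j'\,dt .
\]
In particular, with $h_-=t_j-t_{j-1}$ and $h_+=t_{j+1}-t_j$,
\begin{equation}
\label{eq:moments}
m_i=|\Lambda|\,\frac{h_-+h_+}{2},\qquad \delta_i\cdot\nu=\frac{h_+-h_-}{3}.
\end{equation}
\end{lemma}

\begin{proof}
The sum of all $\Lambda$-translates of $\varphi_i$ equals $\phi_j(t(x))$, because
both functions are piecewise linear with the same nodal values. Multiply this
identity, or its normal derivative, by $f(t(x))$, and integrate over the cylinder
above one cell of $\Lambda$. The choices $f=1$ and $f=t-t_j$ give
\eqref{eq:moments}.
\end{proof}

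By \emph{uniform refinement} of a fixed coarse mesh we mean the usual Freudenthal
subdivision; see \cite{Bey}. Each coarse element is the image of the simplex
$\{1\ge\hat x_1\ge\dots\ge\hat x_d\ge0\}$ under a fixed affine map. It is cut into
$n^d$ elements by the images of the hyperplanes $n\hat x_k\in\mathbb{Z}$ and
$n(\hat x_k-\hat x_l)\in\mathbb{Z}$, $k\ne l$. For $n=2^\ell$, this is the result
of $\ell$ steps of regular (red) refinement. We put $h=h_0/n$, where the fixed
number $h_0>0$ is arbitrary. The constants may then depend on $h_0$ and on the
coarse mesh.

The above family of hyperplanes is point symmetric about each of its nodes. Hence
$\delta_i=0$ in the interior of every coarse element, and $\Sigma_h$ lies within
the distance $ch$ of the coarse faces. Extending $v\in H^1(\Omega)$ to
$\mathbb{R}^d$ and applying the multiplicative trace inequality on the hyperplanes
parallel to these faces, we get
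\begin{equation}
\label{eq:strip}
|\Sigma_h|\le c\,h,\qquad
\norm{v}_{L_2(\Sigma_h)}^2\le c\,h\,\norm{v}\,\norm{v}_{H^1(\Omega)} .
\end{equation}

Now let $F$ be the common face of two coarse elements $T_-$ and $T_+$. Let its
unit normal $\nu_F$ point into $T_+$, and let $h_0a_\pm$ be the height of $T_\pm$
over $F$. Note that $a_-=a_+$ if and only if $|T_-|=|T_+|$. The nodes in $T_\pm$
are the points with barycentric coordinates in $n^{-1}\mathbb{Z}$, and the
corresponding level sets of these coordinates are among the cutting hyperplanes.
For $d\le3$, the two subdivisions agree on the plane of $F$. Continuing them to
the two half-spaces therefore gives a layered mesh. Its levels are
$t_j=ja_\pm h$ for $\pm j\ge0$, and $\Lambda$ is generated by the edges of $F$
divided by $n$. The patches of the nodes in the relative interior of $F$ are
translates of one fixed patch, scaled by $h$. For these nodes,
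\eqref{eq:moments} gives
\begin{equation}
\label{eq:xi}
m_i=|\Lambda|\,h\,\frac{a_-+a_+}{2},\qquad \delta_i=h\,\xi_F,\qquad
\xi_F\cdot\nu_F=\frac{a_+-a_-}{3},
\end{equation}
where the vector $\xi_F$ depends neither on $i$ nor on $n$.

We can now determine the worst-case tracking error
\[
E_s(h):=\sup_{0\ne y_d\in\dot H^s}\frac{\norm{Su_h-y_d}}{\norm{y_d}_s}.
\]

\begin{theorem}
\label{thm:orders}
Let $\varrho=h^4$ and $s\in[0,2]$.
\begin{itemize}
\item[(i)] On quasi-uniform meshes, $E_s(h)\le c\,h^{s-1}$. If, for some fixed
$\theta>0$, at least $\theta n_h$ nodes satisfy $|\delta_i|\ge\theta h$, then also
$E_s(h)\ge c'h^{s-1}$ for small $h$.
\item[(ii)] Under uniform refinement, $E_s(h)\le c\,h^{s-1/2}$. If $\xi_F\ne0$ for
some interior coarse face $F$, then also $E_s(h)\ge c'h^{s-1/2}$ for small $h$.
This is the case whenever the coarse elements do not all have the same volume.
\item[(iii)] If all offsets vanish, then $E_s(h)\le c\,h^s$.
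\end{itemize}
\end{theorem}

\begin{proof}
Lemma~\ref{lem:reference} gives
$h^2\norm{u_h}\le\eta_h\le ch^s\norm{y_d}_s$. By \eqref{eq:key} and \eqref{eq:b3},
\[
|\skpr{Su_h-y_d,-\Delta z}|\le c\,h^s\norm{y_d}_s
\big(\norm{\Delta z}+h^{-1}\norm{\nabla z}_{L_2(\Sigma_h)}\big)
\quad\forall z\in Y.
\]
Together with \eqref{eq:strip}, this proves the three upper bounds.

For the lower bounds, put $\sigma=1$ in case (i) and $\sigma=h$ in case (ii). In
both cases, $|\Sigma_h|\le c\sigma$ and $h=o(\sqrt\sigma)$. Moreover, there is a
fixed open set $\Omega_0$ with $\overline\Omega_0\subset\Omega$ such that
\begin{equation}
\label{eq:many}
\sum_{\omega_i\subset\Omega_0}m_i|\delta_i|^2\ge c\,h^2\sigma
\quad\text{for small }h .
\end{equation}
Fix $d$ functions in $C_0^\infty(\Omega)$ that agree with the $d$ coordinate
functions on $\Omega_0$. For such a function $z$, define $\zeta_h\in V_h$ by
$\skpr{v_h,\zeta_h}_h=b_h^0(v_h,z)$ for all $v_h\in V_h$. Then
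$\supp\zeta_h\subset\Sigma_h$ and $|\zeta_i|\le ch$. For
$\omega_i\subset\Omega_0$, the value $\zeta_i$ is the corresponding component of
$\delta_i$. By \eqref{eq:many}, we can thus choose $z$ such that
$c'h^2\sigma\le\norm{\zeta_h}_h^2\le ch^2\sigma$. Now \eqref{eq:b1} and
\eqref{eq:b2} imply
\[
c'h^2\sigma\le b_h^0(\zeta_h,z)
\le c\,h^2\sqrt\sigma\,\norm{\nabla\zeta_h}+c\,h^3\sqrt\sigma .
\]
Consequently, $\norm{\nabla\zeta_h}^2\ge c\sigma$ for small $h$.

We next construct a smooth target whose finite element state is $\zeta_h$. For
each $i$, choose a smooth function $\beta_i$ with compact support in the interior
of one element of $\omega_i$, such that $\skpr{\beta_i,v_h}=m_iv_i$ for all
$v_h\in V_h$. Mapping from the reference element, we can arrange that
$|\beta_i|+h^2|\Delta\beta_i|\le c$. Let $\boldsymbol\zeta$ be the nodal vector of
$\zeta_h$, and set
\[
y_d:=\sum_i\big(D_h^{-1}S_h\boldsymbol\zeta\big)_i\,\beta_i .
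\]
Its load vector is $S_h\boldsymbol\zeta$, so that $y_h=\zeta_h$. From
\eqref{eq:spectral} we get $\norm{y_d}+h^2\norm{\Delta y_d}\le ch\sqrt\sigma$.
Hence $\eta_h\le ch\sqrt\sigma$ and, by interpolation,
$\norm{y_d}_s\le ch^{1-s}\sqrt\sigma$. On the other hand,
\[
b_h^0(u_h,z)=\skpr{A_h\zeta_h,\zeta_h}_h=\norm{\nabla\zeta_h}^2\ge c\,\sigma .
\]
Since $\eta_h=o(\sigma)$, estimate \eqref{eq:key} gives
$\norm{Su_h-y_d}\ge c\sigma$ for small $h$. Therefore
$E_s(h)\ge c\,h^{s-1}\sqrt\sigma$.
\end{proof}

\begin{remark}
Suppose that the lower bound in (i) applies and $s<1$, or that the lower bound in
(ii) applies and $s<1/2$. By the uniform boundedness principle, there is then a
fixed target $y_d\in\dot H^s$ for which $\norm{Su_h}$ is unbounded as $h\to0$,
although $y_h\to y_d$.
\end{remark}

A larger regularization parameter makes the control smoother and reduces the
effect of the offsets. The next theorem shows that one has to go from $h^4$ up to
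$h^{8/3}$ in order to make $u_h$ quasi-optimal in general.

\begin{theorem}
\label{thm:coupling}
On quasi-uniform meshes, for all $\varrho\ge h^4$ and $y_d\in L_2(\Omega)$,
\begin{equation}
\label{eq:coupling}
J(u_h)\le c\,\big(1+h^4\varrho^{-3/2}\big)\,J(u_\varrho).
\end{equation}
Conversely, let $\Omega=(0,1)^d$, let $h$ be a power of $1/2$, and let
$h^4\le\varrho\le2^{-20}$. Then there are a triangulated tensor grid with spacings
$h$ and $2h$, and a target $y_d\ne0$, for which the reverse inequality holds with
a positive constant that depends only on $d$.
\end{theorem}

\begin{proof}
Choosing $v_h=u_h$ in \eqref{eq:variational}, we obtain
\[
\varrho\norm{\nabla u_h}^2=\skpr{y_d-y_h,u_h}\le\varrho^{-1/2}\eta_h^2 .
\]
Thus \eqref{eq:split}, \eqref{eq:b1}, and \eqref{eq:reference} give
$\norm{Su_h-y_d}\le c\,(1+h^2\varrho^{-3/4})\eta_h$. Since
$\varrho\norm{u_h}^2\le\eta_h^2\le cJ(u_\varrho)$, this proves
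\eqref{eq:coupling}.

For the converse, let $\varepsilon$ be the power of $1/2$ with
$\varepsilon^4\le\varrho<16\varepsilon^4$. Then $h\le\varepsilon\le1/32$. Let $t$
be the first coordinate. Divide the $t$-interval
$(2k\varepsilon,2(k+1)\varepsilon)$ with spacing $h$ if $k$ is even, and with
spacing $2h$ if $k$ is odd. Use the spacing $h$ in the other directions. Split
each box into $d!$ simplices around the diagonal along which all coordinates
increase (Kuhn triangulation). This is part of a layered mesh with
$|\Lambda|=h^{d-1}$. By \eqref{eq:moments}, we have
$m_i\delta_i\cdot\nu=(-1)^{k+1}h^{d+1}/2$ on the plane $t=2k\varepsilon$, and
$\delta_i\cdot\nu=0$ off these planes.

Fix $0\le\chi\in C_0^\infty((1/8,7/8)^d)$ with $\chi=1$ on $[1/4,3/4]^d$, and
$z\in C_0^\infty(\Omega)$ with $z=t$ on $[1/16,15/16]^d$. We prescribe
\[
u_h:=I_h\Big(\chi\cos\frac{\pi t}{2\varepsilon}\Big),\qquad
y_h:=A_h^{-1}u_h,\qquad y_d:=y_h+\varrho\,r_h,
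\]
where $r_h\in V_h$ satisfies $\skpr{r_h,v_h}=\skpr{\nabla u_h,\nabla v_h}$ for all
$v_h\in V_h$. Then \eqref{eq:variational} holds, and $y_d\ne0$ since $u_h\ne0$.
By \eqref{eq:interp}, $\norm{r_h}\le c\varepsilon^{-2}$. Hence
\[
J(u_\varrho)\le c\,\eta_h^2
=c\,\big(\varrho^2\norm{r_h}^2+\varrho\norm{u_h}_h^2\big)\le c\,\varepsilon^4 .
\]
As $z$ is affine on $\supp u_h$, estimate \eqref{eq:b2} gives
\[
|b_h(u_h,z)|=|b_h^0(u_h,z)|
=\frac{h^{d+1}}2\sum_{t(x_i)\in2\varepsilon\mathbb{Z}}\chi(x_i)
\ge c\,\frac{h^2}{\varepsilon}.
\]
Because $J(u_h^*)\le cJ(u_\varrho)\le cJ(u_h)$, identity \eqref{eq:split} implies
$|b_h(u_h,z)|^2\le cJ(u_h)$. We conclude that
$J(u_h)\ge ch^4\varepsilon^{-2}\ge c'h^4\varrho^{-3/2}J(u_\varrho)$. Together with
$J(u_h)\ge J(u_\varrho)$, this is the assertion.
\end{proof}

\section{Discontinuous Targets and the Limit State}
\label{sec:jump}

The targets in the above lower bounds were constructed from the mesh. We now fix a
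target with jumps, and consider uniform refinement with $\varrho=h^4$. Such a
target corresponds to the borderline $s=1/2$ in Theorem~\ref{thm:orders}(ii). By
\eqref{eq:key}, we need the values of $u_h$ on the coarse faces. They are
determined by a one-dimensional transition profile that can be found in closed
form. For $a>0$, put
\[
P(a):=\sqrt{1+\frac{a^4}{48}}+\frac{a^2}{12},\qquad
Q(a):=P(a)+\frac{a^2}{6},\qquad k(a):=\frac1{\sqrt{P(a)+Q(a)}} .
\]
With $P_\pm=P(a_\pm)$, $Q_\pm=Q(a_\pm)$, and $k_\pm=k(a_\pm)$, we define
\begin{equation}
\label{eq:U}
U(a_-,a_+):=\frac{k_-k_+\,(P_+-P_-)}
{(k_-+k_+)^2+(k_-P_-+k_+P_+)(k_-Q_-+k_+Q_+)} .
\end{equation}
Since $P$ is strictly increasing, $U(a_-,a_+)$ has the sign of $a_+-a_-$.

\begin{lemma}
\label{lem:profile}
Consider the grid $t_j=ja_\pm$, $\pm j\ge0$, with hat functions $\phi_j$. There
are bounded, continuous, piecewise linear functions $\mathsf y$ and $\mathsf u$ on
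this grid such that $\mathsf u(0)=U(a_-,a_+)$ and, for all $j\in\mathbb{Z}$,
\begin{equation}
\label{eq:profile}
\int\mathsf y'\phi_j'\,dt-\mathsf u(t_j)\int\phi_j\,dt=0,\qquad
\int\mathsf u'\phi_j'\,dt+\int(\mathsf y-\mathbf 1_{t>0})\,\phi_j\,dt=0 .
\end{equation}
\end{lemma}

\begin{proof}
We first work on one half-line with spacing $a$, and number its nodes away from
the origin. The unknowns are $e=\mathsf y-\mathbf 1_{t>0}$ and $\mathsf u$, with
nodal values $v_j=(e_j,\mathsf u_j)^\top$, $j\ge0$. Here $e_0$ is a one-sided
limit. Let $r=a^2/12$ and
\[
L:=\begin{pmatrix}0&1\\-1&2r\end{pmatrix},\qquad N:=k\,(I-QL),\qquad
G:=I-6rL-aN .
\]
We have $L^2=2rL-I$, $Q^2-1=3r(P+Q)$, and $2Q-2r=P+Q$. Therefore
\[
N^2=k^2\big[(1-Q^2)I+2Q(rQ-1)L\big]=-3rI+(6r^2-1)L=3rL^2-L .
\]
It follows that $(I-6rL)^2-a^2N^2=I$, that is, $G^{-1}=I-6rL+aN$.

Consider a cell with the value $v=(e,\mathsf u)^\top$ at one endpoint and
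$\tilde v=(\tilde e,\tilde{\mathsf u})^\top$ at the other. Its contributions to
the two equations \eqref{eq:profile} at the first endpoint are
\[
\begin{pmatrix}R_1\\R_2\end{pmatrix}
=\begin{pmatrix}(e-\tilde e)/a-a\mathsf u/2\\
(\mathsf u-\tilde{\mathsf u})/a+a(2e+\tilde e)/6\end{pmatrix}
=\begin{pmatrix}1&0\\-2r&1\end{pmatrix}\frac{v-\tilde v-6rLv}{a}.
\]
If $\tilde v=G^{\pm1}v$, the last fraction is $\pm Nv$, and we find
\begin{equation}
\label{eq:flux}
R_1=\pm k\,(e-Q\mathsf u),\qquad R_2=\pm k\,(Pe+\mathsf u).
\end{equation}
Given any $v_0$, set $v_j=G^jv_0$. By \eqref{eq:flux}, the contributions of the
two cells at each node $j\ge1$ cancel, so that \eqref{eq:profile} holds there.
Let $\Phi(v):=k(Pe^2+Q\mathsf u^2)$. Adding $eR_2-\mathsf uR_1$ over the two
endpoints of a cell gives
\[
\Phi(v_j)-\Phi(v_{j+1})
=\frac a3\,(e_j^2+e_je_{j+1}+e_{j+1}^2)
+\frac a2\,(\mathsf u_j^2+\mathsf u_{j+1}^2)\ge0 .
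\]
Since $\Phi$ is positive definite, the sequence $(v_j)$ is bounded.

We use this construction with $v_0=(\mathsf y_0,\mathsf u_0)^\top$ on the left and
with $v_0=(\mathsf y_0-1,\mathsf u_0)^\top$ on the right. By \eqref{eq:flux}, the
remaining equations at the origin are
\begin{align*}
(k_-+k_+)\,\mathsf y_0-(k_-Q_-+k_+Q_+)\,\mathsf u_0&=k_+,\\
(k_-P_-+k_+P_+)\,\mathsf y_0+(k_-+k_+)\,\mathsf u_0&=k_+P_+ .
\end{align*}
The determinant of this system is the denominator in \eqref{eq:U}, and Cramer's
rule gives $\mathsf u_0=U(a_-,a_+)$.
\end{proof}

To compare $u_h$ with this profile, we use the classical exponential decay of the
inverse of a sparse, well-conditioned matrix; see \cite{DMS}.

\begin{lemma}
\label{lem:decay}
Let $\varrho=h^4$ and $S_h\mathbf v=\mathbf f$, and let $v_h\in V_h$ have the
nodal vector $\mathbf v$. There is an $\alpha>0$, independent of $h$, such that
\[
|v_i|+h^2|(A_hv_h)(x_i)|
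\le c\,h^{-d}\sum_j\exp\big(-\alpha|x_i-x_j|/h\big)\,|f_j| .
\]
\end{lemma}

\begin{proof}
Let $B:=I-\overline c^{\,-1}D_h^{-1/2}S_hD_h^{-1/2}$. By \eqref{eq:spectral}, its
spectral norm is at most $1-((d+2)\overline c)^{-1}<1$, and
\[
S_h^{-1}=\overline c^{\,-1}\sum_{l\ge0}D_h^{-1/2}B^lD_h^{-1/2}.
\]
The entry $(i,j)$ of $B^l$ vanishes for $|x_i-x_j|>c\,lh$. Summing the remaining
geometric series gives the bound for $|v_i|$. The entries of $h^2D_h^{-1}K_h$ are
bounded and couple only neighboring nodes, which gives the other bound.
\end{proof}

A function $y_d\in BV(\Omega)$ has one-sided traces $y_d^\pm$ on each interior
coarse face $F$. They satisfy
\begin{equation}
\label{eq:trace}
\lim_{\epsilon\to0}\epsilon^{-d}\int_{B_\epsilon(x)\cap T_\pm}
|y_d(x')-y_d^\pm(x)|\,dx'=0\quad\text{for almost every }x\in F;
\end{equation}
see \cite[Section~5.3]{EG}. We write $[y_d]=y_d^+-y_d^-$. For $d=1$, an integral
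over $F$ is a point value. With $\xi_F$ from \eqref{eq:xi}, we set
\begin{equation}
\label{eq:gamma}
\mu_F:=\frac{a_-+a_+}2\,U(a_-,a_+)\,\xi_F,\qquad
\gamma_F:=\mu_F\cdot\nu_F=\frac{a_+^2-a_-^2}{6}\,U(a_-,a_+).
\end{equation}
Thus $\mu_F=0$ if $|T_-|=|T_+|$, and $\gamma_F>0$ otherwise. We are now ready for
the main result.

\begin{theorem}
\label{thm:limit}
Let the meshes be obtained by uniform refinement of a fixed coarse mesh, let
$\varrho=h^4$, and let $y_d\in BV(\Omega)\cap L_\infty(\Omega)$. Then, as $h\to0$,
\[
y_h\to y_d\quad\text{and}\quad Su_h\to y_d+w\qquad\text{in }L_2(\Omega),
\]
where $w$ is the dipole layer potential defined by
\begin{equation}
\label{eq:w}
\skpr{w,-\Delta z}=W(z):=\sum_F\int_F[y_d]\;\mu_F\cdot\nabla z\,ds
\qquad\forall z\in Y .
\end{equation}
The sum runs over the interior coarse faces. We have $w=0$ if and only if
$[y_d]=0$ almost everywhere on every coarse face that separates two coarse
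elements of different volume.
\end{theorem}

\begin{proof}
By linearity, we may assume that $|y_d|\le1$. Lemma~\ref{lem:reference} gives
$\eta_h\to0$, and in particular $y_h\to y_d$. By the trace theorem, \eqref{eq:w}
defines a unique $w\in L_2(\Omega)$. In view of \eqref{eq:key}, the convergence of
$Su_h$ follows once we know that $b_h^0(u_h,z)\to W(z)$ uniformly for $z$ in the
unit ball of $H^2(\Omega)$.

\emph{Step 1: A uniform bound.} The entries of $\mathbf y_{dh}$ are bounded by
$ch^d$. Hence Lemma~\ref{lem:decay} gives $|u_i|\le ch^{-2}$ for all $i$. Using
\eqref{eq:b3} and \eqref{eq:strip} for $b_h^0$, and the multiplicative trace
inequality for $W$, we obtain
\begin{equation}
\label{eq:compact}
|b_h^0(u_h,z)|+|W(z)|\le c\,\norm{z}_{H^1(\Omega)}^{1/2}
\norm{z}_{H^2(\Omega)}^{1/2}\qquad\forall z\in H^2(\Omega).
\end{equation}

\emph{Step 2: The control on a coarse face.} Fix a point $x$ in the relative
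interior of $F$ at which \eqref{eq:trace} holds. For each $h$, let $x_i\in F$ be a
node with $|x_i-x|\le ch$. We claim that
\begin{equation}
\label{eq:pointwise}
h^2u_i\to U(a_-,a_+)\,[y_d](x).
\end{equation}
Let $t$ be the signed distance to the plane of $F$, and define
\begin{gather*}
\bar y_d:=y_d^-(x)+[y_d](x)\,\mathbf 1_{t>0},\qquad
\bar y:=y_d^-(x)+[y_d](x)\,\mathsf y(t/h),\\
\bar u:=h^{-2}\,[y_d](x)\,\mathsf u(t/h).
\end{gather*}
By Lemma~\ref{lem:layered} and Lemma~\ref{lem:profile}, we have
\[
\int\nabla\bar y\cdot\nabla\varphi_j=m_j\,\bar u(x_j),\qquad
h^4\int\nabla\bar u\cdot\nabla\varphi_j+\int\bar y\,\varphi_j
=\int\bar y_d\,\varphi_j
\]
at all nodes $x_j$ of the layered mesh associated with $F$. This mesh coincides
with $\mathcal T_h$ in a fixed neighborhood of $x$.

Let $\bar y_h\in V_h$ take the values of $\bar y$ at the interior nodes of
$\mathcal T_h$, let $\bar{\mathbf y}_h$ be its nodal vector, and put
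$\mathbf f:=\mathbf y_{dh}-S_h\bar{\mathbf y}_h$. The function $\bar y$ is bounded,
and each row of $S_h$ has a bounded number of nonzero entries, all of size
$O(h^d)$. Hence $|f_j|\le ch^d$ for all $j$. Now fix a large number $R$. For small
$h$, the boundedly many nodes with $|x_j-x|\le Rh$ satisfy
\[
(A_h\bar y_h)(x_j)=\bar u(x_j),\qquad
f_j=\skpr{y_d-\bar y_d,\varphi_j}=o(h^d),
\]
where we have used \eqref{eq:trace}. Applying Lemma~\ref{lem:decay} to
$y_h-\bar y_h$, we find
\[
\limsup_{h\to0}\,h^2|u_i-\bar u(x_i)|\le c\,\exp(-\alpha R/2).
\]
As $R$ is arbitrary and $t(x_i)=0$, this proves \eqref{eq:pointwise}.

\emph{Step 3: Passage to the limit.} Let first $z\in C^2(\overline\Omega)$. Only
nodes on the coarse faces contribute to $b_h^0(u_h,z)$, and each contribution is
$O(h^{d-1})$. For $d\ge2$, there are $O(h^{2-d})$ nodes on the relative boundaries
of these faces, so that their total contribution is $O(h)$.

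To each node $x_i$ in the relative interior of a face $F$, attach the translate by
$x_i$ of a fundamental cell of $\Lambda$ of diameter $O(h)$. Consider the function
on the plane of $F$ that has the value
\[
\frac{u_i}{|\Lambda|}\,\delta_i\cdot\int_\Omega\varphi_i\nabla z\,dx
=h^2u_i\,\frac{a_-+a_+}{2}\,\xi_F\cdot\big(\nabla z(x_i)+O(h)\big)
\]
on the cell of $x_i$, and that vanishes outside these cells. The equality follows
from \eqref{eq:xi}. The integral of this function is the contribution of $F$ to
$b_h^0(u_h,z)$. The function is uniformly bounded and is supported within the
distance $ch$ of $F$. By \eqref{eq:pointwise}, it converges to
$[y_d]\,\mu_F\cdot\nabla z$ almost everywhere on $F$. Dominated convergence
yields $b_h^0(u_h,z)\to W(z)$.

By \eqref{eq:compact} and density, this convergence extends to all
$z\in H^2(\Omega)$. The unit ball of $H^2(\Omega)$ is totally bounded in the $H^1$
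norm. By \eqref{eq:compact}, the functionals are uniformly equicontinuous on this
ball with respect to the $H^1$ norm. Hence the convergence is uniform on the ball.

\emph{Step 4: The criterion.} If $[y_d]=0$ on all faces with $|T_-|\ne|T_+|$, then
every term in \eqref{eq:w} vanishes. Conversely, let $w=0$, and let $F$ be a face
with $|T_-|\ne|T_+|$. Choose $z=t\chi$, where $t$ is the signed distance to the
plane of $F$, and $\chi$ is smooth with compact support in the interior of
$T_-\cup T_+$. Then $\nabla z=\chi\nu_F$ on $F$, and $z$ vanishes near all other
faces. Thus
\[
0=W(z)=\gamma_F\int_F[y_d]\,\chi\,ds .
\]
Since $\gamma_F>0$ and $\chi$ is arbitrary, $[y_d]=0$ almost everywhere on $F$.
\end{proof}

\begin{remark}
It is suggested in \cite[Section~3]{LLSY24} to improve the control by some further
refinement steps with frozen $\varrho$. Using a fixed number $p$ of such steps
amounts to replacing $h_0$ by $2^ph_0$, and hence $a_\pm$ by $2^{-p}a_\pm$. The
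criterion of Theorem~\ref{thm:limit} is unaffected. The size of the defect does
decrease, since \eqref{eq:U} gives $\gamma_F\sim(a_+^2-a_-^2)^2/576$ as
$a_\pm\to0$.
\end{remark}

\section{Corrected Control and Nested Iteration}
\label{sec:corrected}

By Lemma~\ref{lem:reference}, the corrected control $u_h^*$ suffers from none of
the above losses. In practice, \eqref{eq:scheme} is solved only approximately, and
often on adaptive meshes with a variable regularization parameter. We therefore
give an estimate that does not depend on how the finite element state was obtained.

In this section, $\mathcal T_h$ need only be conforming and shape-regular. Let
$h_{\mathcal T}$ be its piecewise constant mesh-size function. For an interior
face $f$ of $\mathcal T_h$, let $\omega_f$ be the union of the two adjacent
elements, and let $h_f$ be the diameter of $\omega_f$. We define
\[
\osc_h(y_d)^2:=\sum_f\ \min_{q\text{ affine}}\norm{y_d-q}_{L_2(\omega_f)}^2 .
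\]

\begin{theorem}
\label{thm:corrected}
For every $v_h\in V_h$ and every $y_d\in L_2(\Omega)$, the control
$u^*:=(A_hv_h)^*$ satisfies
\begin{equation}
\label{eq:corrected}
\norm{Su^*-y_d}+\norm{h_{\mathcal T}^2u^*}
\le c\,\big(\norm{v_h-y_d}+\osc_h(y_d)\big),
\end{equation}
where $c$ depends only on $\Omega$ and on the shape regularity. If the mesh is
quasi-uniform and $\varrho=h^4$, then
\begin{equation}
\label{eq:corrected2}
J(u^*)\le c\,\big(\norm{v_h-y_d}^2+J(u_\varrho)\big).
\end{equation}
\end{theorem}

\begin{proof}
Let $g_f$ be the constant jump of the normal derivative of $v_h$ across $f$. We
choose its sign such that $\skpr{\nabla v_h,\nabla v}=\sum_f\int_fg_fv\,ds$ for
$v\in H_0^1(\Omega)$, and put $\Theta^2:=\sum_fh_f^{d+2}g_f^2$. The choice
$v=\varphi_i$ gives $|(A_hv_h)(x_i)|\le c\sum_{f\ni x_i}h_f^{-1}|g_f|$. Hence
$\norm{h_{\mathcal T}^2u^*}\le c\,\Theta$.

By \eqref{eq:biorth}, $v_h$ is the Ritz projection of $Su^*$. For $z\in Y$, the
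local interpolation estimates therefore yield
\[
\skpr{Su^*-v_h,-\Delta z}
=\skpr{u^*,z-I_hz}-\sum_f\int_fg_f\,(z-I_hz)\,ds
\le c\,\Theta\,|z|_{H^2(\Omega)} .
\]
Thus $\norm{Su^*-v_h}\le c\,\Theta$. For any affine $q$, an inverse inequality on
the two elements of $\omega_f$ shows that
$h_f^{d+2}g_f^2\le c\norm{v_h-q}_{L_2(\omega_f)}^2$. Summation gives
$\Theta\le c\,(\norm{v_h-y_d}+\osc_h(y_d))$, and \eqref{eq:corrected} follows.

On a quasi-uniform mesh with $\varrho=h^4$, the Bramble--Hilbert lemma gives
\[
\osc_h(y_d)\le c\,\big(\norm{y_d-Su_\varrho}+h^2|Su_\varrho|_{H^2(\Omega)}\big)
\le c\,J(u_\varrho)^{1/2},
\]
which proves \eqref{eq:corrected2}.
\end{proof}

For uniformly refined meshes, $\varrho=h^4$, and a fixed target
$y_d\in\dot H^s$ with $s\in[0,2]$, the nested PCG iteration of
\cite[Theorem~5]{LLSY24} needs $O(n_h)$ operations to compute a function $v_h$
with $\norm{v_h-y_d}=O(h^s)$. Forming $u^*$ takes one multiplication by
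$D_h^{-1}K_h$ and one loop over the elements. By \eqref{eq:corrected2} and
Lemma~\ref{lem:reference}, we thus obtain in $O(n_h)$ operations a control with
\[
\norm{Su^*-y_d}+h^2\norm{u^*}=O(h^s).
\]
Neither the linear system nor its solver has to be changed.

\section{Explicit Examples}
\label{sec:examples}

Our first example uses $\Omega=(0,1)^d$ and the characteristic function $y_d$ of
$(1/4,3/4)^d$. For $d=3$, this is the target of the experiments in \cite{LLSY24}.
Let $h_0=1/4$. On the Kuhn triangulations of the equidistant grids, all offsets
vanish, and Theorem~\ref{thm:orders}(iii) applies. Now remove a single plane from
the coarsest grid, and start from the Kuhn triangulation of
\[
\big\{0,\tfrac14,\tfrac34,1\big\}\times
\big\{0,\tfrac14,\tfrac12,\tfrac34,1\big\}^{d-1}.
\]
This mesh still resolves the jump exactly. On the two sides of the inner cube that
are orthogonal to the first axis, we have $\{a_-,a_+\}=\{1,2\}$. Evaluating
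\eqref{eq:U} and \eqref{eq:gamma} gives
\[
\gamma_F=\gamma:=\tfrac12\,U(1,2)\approx0.0157 .
\]
By Theorem~\ref{thm:limit}, $Su_h$ does not converge to $y_d$ for any $d=1,2,3$.
For $d=1$, we have $W(z)=\gamma\,(z'(1/4)-z'(3/4))=\gamma\skpr{y_d,-z''}$, so that
\[
y_h\to y_d,\qquad Su_h^*\to y_d,\qquad\text{but}\qquad Su_h\to(1+\gamma)\,y_d .
\]

The second example shows that local refinement towards a jump can cause the same
failure, even if the two elements at the jump have equal size. Let
$\Omega=(-1,1)$, $y_d(x)=\operatorname{sign}(x)-x$, and $h=2^{-\ell}$ with
$\ell\ge2$. Repeated bisection of the two elements at the origin gives the
interior nodes $0$ and $\pm x_i$, where $x_i=2^{i-1}h$, $i=1,\dots,\ell$. As in
the adaptive experiments of \cite{LLSY24}, we use the variable parameter
$\varrho=h_{\mathcal T}^4$. More precisely, let $y_h$ minimize
\[
\Psi(v_h):=\norm{v_h-y_d}^2+\sum_i\frac{(K_h\mathbf v)_i^2}{\kappa_i},\qquad
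\kappa_i:=\int_\Omega\varrho^{-1}\varphi_i\,dx,
\]
where the sum runs over all interior nodes, and let $u_h=A_hy_h$ as before. We
claim that
\begin{equation}
\label{eq:graded}
\norm{y_h-y_d}+\norm{Su_h^*-y_d}\le c\,h^{1/2},\qquad
\liminf_{h\to0}\norm{Su_h-y_d}\ge\frac{3-\sqrt5}{9\pi}>0 .
\end{equation}

By symmetry, $y_h$ is odd. Put $q_i=(K_h\mathbf y_h)_i$ for the positive nodes.
Let $v_h$ be affine on $[-2h,2h]$ and equal to $y_d$ elsewhere. Then
$\norm{v_h-y_d}^2=4h/3$, and $K_h\mathbf v$ vanishes except at $\pm x_2$, where it
equals $\pm1/(2h)$. Since $\kappa_1=h^{-3}$ and $\kappa_2=9h^{-3}/16$, we get
$\Psi(v_h)=20h/9$. As $y_h$ minimizes the quadratic functional $\Psi$,
\[
\frac{20}9\,h=\Psi(y_h)+\norm{v_h-y_h}^2
+\sum_i\frac{(K_h(\mathbf v-\mathbf y_h))_i^2}{\kappa_i}\ge4h^3q_1^2 .
\]
Thus $h|q_1|\le\sqrt5/3$. From $\Psi(y_h)\le20h/9$ we also obtain
$\norm{y_h-y_d}\le ch^{1/2}$ and $|q_i|\le ch^{1/2}x_i^{-3/2}$. Because
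$\osc_h(y_d)\le ch^{1/2}$, Theorem~\ref{thm:corrected} gives the first part of
\eqref{eq:graded}.

For the second part, take $z=\sin\pi x$. Since $\sum_i|q_i|x_i^3\le ch^{1/2}$,
Taylor expansion of $z$ at the origin yields
\begin{align*}
\skpr{y_h,-z''}&=2\pi\sum_{i=1}^\ell q_ix_i+O(h^{1/2}),\\
\skpr{Su_h,-z''}&=2\pi\sum_{i=1}^\ell q_i\,(x_i+\delta_i)+O(h^{1/2}).
\end{align*}
The first line converges to $\skpr{y_d,-z''}=2\pi$, so that $\sum_iq_ix_i\to1$. By
\eqref{eq:moments}, $\delta_1=0$, and $\delta_i=x_i/6$ for $i\ge2$. Therefore
\[
\skpr{Su_h-y_d,-z''}=\frac\pi3\,(1-hq_1)+o(1).
\]
Division by $\norm{z''}=\pi^2$ completes the proof of \eqref{eq:graded}.

\section{Conclusions and Outlook}
\label{sec:conclusions}

For $\varrho=h^4$, an accurate mass-lumped state does not guarantee that the lumped
control steers the Poisson equation to the target. Under uniform refinement, each
jump of a bounded $BV$ target across a face between coarse simplices of different
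volume leaves a dipole layer in the limit state. Its strength is given by
\eqref{eq:U} and \eqref{eq:gamma}. A stopping criterion based on
$\norm{y_h-y_d}$ cannot detect this layer. On general quasi-uniform meshes, a full
power of $h$ can be lost, and the uncorrected control is quasi-optimal for all
targets and meshes only if $\varrho$ is raised to the order $h^{8/3}$. The
elementwise correction \eqref{eq:star} removes these effects and keeps the linear
complexity of the nested iteration.

Our negative results concern the exact solution of the discrete system. We have not
determined the limit of the uncorrected controls when only a fixed number of PCG
steps is used on each level. For graded meshes, we have proved the failure only in
a one-dimensional example, whereas Theorem~\ref{thm:corrected} covers all
shape-regular meshes for $d\le3$. Non-convex domains, where the duality arguments
lose regularity, and mass-lumped space-time discretizations of parabolic and
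hyperbolic control problems remain to be studied.

\end{document}
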